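# Enumerating Graph Pattern Matches with Oracles That Miss Most Partial Matches

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem SubIso asks for all $N$ matches of a $k$-vertex pattern in an $n$-vertex graph. A learned oracle can prune the search by predicting whether a partial match extends to a full one, but wrong rejections then lose matches. We show that an oracle may reject almost all extendable partial matches and still support exact enumeration. Suppose that it can be queried on any subset of the pattern, and that at every size it has precision at least $\pi$ and accepts at least a $\delta$ fraction of the restrictions of each match. Its errors may otherwise be adversarial. Then for $\delta\le 1/2$ and every $\varepsilon\in(0,1]$, all matches can be listed with high probability in time $(1+N/\pi)^{1+\varepsilon}n^{O(\log(1/\delta)/\varepsilon^2)}$.

We also determine what is possible when only the miss rate $\eta$, averaged over matches, is bounded at each size. Assume the randomized Exponential Time Hypothesis and inverse-polynomial precision. (a) A constant recall $\beta\in(0,1)$ is attainable in output-polynomial time if and only if $\eta=O(1/\log k)$. (b) For constant $\eta$ such that $(1-\beta)/\eta$ is not an integer, the best exponent of the running time is $\Theta(k^{1/m})$, where $m=\lceil(1-\beta)/\eta\rceil$.

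## 1 Introduction

Given a pattern $Q$ with $k$ vertices and a graph $G$ with $n$ vertices, SubIso is to list the set $Q(G)$ of matches of $Q$ in $G$. Backtracking algorithms such as VF3 [5] grow a partial match one vertex at a time. Their wasted work lies in partial matches that are not *valid*, *i.e.,* that extend to no full match. An exact test for validity would make them output polynomial.

The authors of [1] propose to let an ML model $\mathcal M$ supply this test. Their algorithms are exact when $\mathcal M$ is error-free. They also prove that no output-polynomial algorithm keeps a constant F1 score against arbitrary oracles unless P = fewP. Real models lie between these two extremes. For that range, the analysis of [1] assumes that different predictions are independent, although one model applied to overlapping inputs may well repeat its mistakes.

How good must an oracle be, if nothing is assumed about where its errors fall?

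**Challenges.** There are two obstacles.

*(1) Misses compound.* Backtracking reaches a match only if $k-1$ nested partial matches are all accepted. A miss rate of $1/(k-1)$ can therefore erase the whole output (Example 1).

*(2) Rejections are costly to overrule.* Asking a model again returns the same answer. Exploring below rejected partial matches brings back the exponential search.

**A voting approach.** We keep a partial match whenever a small constant fraction of its *random restrictions* are accepted, whatever $\mathcal M$ says about the partial match itself. We show that this rule is lenient enough for true matches to survive, and strict enough that the survivors are few.

**Contributions and organization.** Throughout, the oracle may be queried on any subset of the pattern vertices. All lower bounds assume the randomized Exponential Time Hypothesis (rETH).

*(1) Oracle quality* (Section 2). We separate the two kinds of error. False positives enter through the *width* $W$, which is at most $\max(1,N/\pi)$ if there are $N$ matches and the precision is at least $\pi$ at each size. False negatives enter through the *visibility* of each match, or through the average *miss rate*.

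*(2) Exact enumeration* (Sections 3 and 4). Call a match $\delta$-visible if at least a $\delta$ fraction of its restrictions of each size are accepted. With high probability, algorithm VoteIso lists every $\delta$-visible match in time $W^{1+\varepsilon}n^{O(\log(1/\delta)/\varepsilon^2)}$. For instance, take an oracle that at each size has 1% precision and rejects 99% of the restrictions of every match. It yields *all* matches in output-polynomial time. The factor $\log(1/\delta)$ in the exponent is necessary.

*(3) The price of recall* (Section 4). If only the average miss rate $\eta$ is bounded, constant recall in time polynomial in $n$ and $W$ is possible exactly when $\eta=O(1/\log k)$. This compares with $1/k$ for backtracking. For constant $\eta$ we find the optimal exponent up to a constant factor, except at the boundary values of the target recall. The lower bounds hold even for oracles without false positives.

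*(4) Random noise* (Section 5). Suppose that in addition each answer is flipped independently with a known constant probability below 1/2. For fixed $\delta$ and $\varepsilon$, time $W^{1+\varepsilon}n^{O(\log\log n)}$ then suffices, and the exponent $\log\log n$ is optimal.

Sections 6 and 7 cover related work and open questions. The appendix gives complete proofs of the results that are only sketched in the text.

## 2 SubIso, Oracles and Their Quality

This section defines the model and the error measures.

**Matches.** Let $Q$ have vertex set $[k]=\{1,\dots,k\}$ and $G$ have vertex set $V$, where $n=|V|\ge k\ge2$. Both may be directed and labeled. A *partial match* with *domain* $S\subseteq[k]$ is a map $x:S\to V$ that embeds the subpattern $Q[S]$ in $G$. Its *size* is $|S|$. Embeddings may be induced or not; the results hold either way.

A *match* is a partial match with domain $[k]$, and $N=|Q(G)|$ is the number of matches. A partial match is *valid* if it is the restriction $h|_S$ of some match $h$.

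**Oracles.** An *oracle* is a fixed function $\mathcal M$ that accepts or rejects each map $x:S\to V$. We assume that it rejects maps that are not partial matches, and accepts the empty map and all matches. A direct check enforces this. Let $L(S)$ be the set of accepted maps with domain $S$.

*Width.* The width $W$ of $\mathcal M$ is the maximum, over $0\le i\le k$, of the average of $|L(S)|$ over sets $S$ of size $i$. Thus $W\ge\max(1,N)$. Each domain carries at most $N$ valid maps. So if at least a $\pi$ fraction of the accepted maps of each size are valid (*precision* $\pi$), then $W\le\max(1,N/\pi)$.

*Visibility.* A match $h$ is *$\delta$-visible* if for every $i$, $\mathcal M$ accepts $h|_S$ for at least a $\delta$ fraction of the sets $S$ of size $i$.

*Miss rate.* The oracle has miss rate at most $\eta$ if for every $i$, it rejects $h|_S$ with probability at most $\eta$, for a uniform match $h$ and a uniform set $S$ of size $i$.

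A *$p$-sample* of a set keeps each element independently with probability $p$. Let $\mu_p$ be the law of a $p$-sample of $[k]$, and let $v_p(h)=\Pr_{T\sim\mu_p}[h|_T\in L(T)]$. Given its size, a $p$-sample is uniform. Hence for all $p$,

$$\mathbb E_{T\sim\mu_p}|L(T)|\le W,\qquad v_p(h)\ge\delta\ \text{ for $\delta$-visible }h,\qquad \mathbb E_h[1-v_p(h)]\le\eta.\tag{1}$$

**Example 1:** Consider a search that adds one vertex at a time and discards whatever $\mathcal M$ rejects, as algorithm $\mathsf{VF3}^N_M$ of [1] does. It finds nothing with either oracle below, under any matching order. Neither oracle has false positives.

(a) Let $k\ge6$ be even. The oracle is correct, except that it rejects all maps of size $k/2$ whose domain omits vertex 1, and all maps of size $k/2+1$ whose domain contains it. Every match is $1/3$-visible.

(b) There are $k-1$ vertex-disjoint matches $h_1,\dots,h_{k-1}$. The oracle is correct, except that it rejects the restrictions of $h_i$ of size $i$. Its miss rate is $1/(k-1)$. □

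**Cost and accuracy.** A call to $\mathcal M$, a test of whether a map is a partial match, and a biased coin toss each count as one step. Numeric parameters are rational. The *recall* of a run is the fraction of $Q(G)$ that it returns. Our algorithms return only true matches, so recall $\beta$ gives F1 score $2\beta/(1+\beta)$. For inverse-polynomial precision, time polynomial in $n$ and $W$ is *output polynomial*.

The hypothesis rETH states that for some $s>0$, no bounded-error randomized algorithm solves 3SAT with $v$ variables in time $O(2^{sv})$.

## 3 Programming with Weak Oracles

This section describes the pruning rule (Section 3.1) and the algorithm (Section 3.2).

### 3.1 Voting

Let $S$ be a set of pattern vertices, and let $T$ be a $\theta$-sample of $S$. Suppose that we hold a list of accepted maps on $T$ and wish to extend them to $S$. We add the vertices of $S\setminus T$ in increasing order. After vertex $u$, the domain is $D=T\cup(S\cap[u])$.

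The *vote* of a map $x:D\to V$ is $\Pr_R[x|_R\in L(R)]$, where

$$R=(T\setminus[u])\ \cup\ \big(\text{a fresh $\theta$-sample of }S\cap[u]\big).\tag{2}$$

Given $S$ and $T\setminus[u]$, the set $R$ has the same law as $T$. So the vote measures how often $x$ would have been accepted, had the processed part of $T$ been drawn differently. A match accepted on the actual $T$ seldom has a tiny vote.

### 3.2 Algorithm VoteIso

The parameters are $\delta\in(0,1/2]$, $\gamma\in(0,1]$ and a growth ratio $r\ge1+\gamma$. Define

$$m=\lceil\log_r k\rceil,\quad p_j=r^{j-m},\quad q_j=\min\{1,(1+\gamma)p_{j+1}\},\quad \tau=\tfrac13(\delta/2)^{8/\gamma},$$

$$I=\big\lceil 4\delta^{-1}\tau^{1-m}\ln(3n^{k+1})\big\rceil,\qquad K=\big\lceil 8\tau^{-2}\ln(6Imkn^{k+1})\big\rceil.$$

VoteIso runs $I$ independent copies of procedure Round (Figure 1) and returns the union of their outputs. It needs to know neither $N$ nor $W$.

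> 1. Draw $T\sim\mu_{p_1}$. **If** $|T|>2r+\ln(4/\delta)$ **then return** $\emptyset$.
> 2. List := $L(T)$, computed by trying all maps on $T$.
> 3. **For** $j=1,\dots,m-1$, run lines 4–7 (*phase* $j$).
> 4. Obtain $S$ from $T$ by adding each other vertex independently with probability $(q_j-p_j)/(1-p_j)$.
> 5. **For** each $u\in S\setminus T$ in increasing order: extend each map in List to $u$ in all $n$ ways; estimate the vote of each extension from $K$ fresh draws of (2) with $\theta=p_j/q_j$; keep the extensions whose estimate is at least $3\tau/4$.
> 6. $T$ := a fresh $(p_{j+1}/q_j)$-sample of $S$.
> 7. List := $\{x|_T : x\in\text{List}\}\cap L(T)$.
> 8. **Return** List.

**Figure 1: Procedure Round**

A round passes through *checkpoints* $T_1,\dots,T_m$, the successive values of $T$, with $T_j\sim\mu_{p_j}$. Since $T_m=[k]$, it returns only true matches.

Line 6 deliberately forgets some matched vertices. This lets a round pass through accepted restrictions even when no nested chain of them exists, as in Example 1(a). For fixed parameters, a visible match survives each phase with constant probability. There are only $O(\log k)$ phases, so polynomially many rounds suffice.

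## 4 Performance Guarantees

We give lower bounds for all algorithms (Section 4.1), and then show that VoteIso meets them (Section 4.2).

### 4.1 Negative Results

In lower bounds, an algorithm achieves a goal in time $t$ if on every admissible input, with probability at least 1/2, it halts within $t$ steps having met the goal.

**Theorem 1:** *Assume rETH. The following hold even for inputs with $N\ge1$ and oracles without false positives.*

*(1) Let $\eta(k)\in[0,1]$ be such that $\eta(k)\log k$ is unbounded. No algorithm finds even one match in time polynomial in $n$ and $W$ for all oracles of miss rate at most $\eta(k)$.*

*(2) Fix $\eta,\beta\in(0,1)$ and an integer $m>(1-\beta)/\eta$. There is $c>0$ such that for each sufficiently large fixed $k$, no algorithm attains recall $\beta$ in time $O((nW)^{ck^{1/m}})$ for all oracles of miss rate at most $\eta$.*

*(3) There is $c>0$ such that for each sufficiently small fixed $\delta$ and each fixed $k\ge2\log_2(1/\delta)$, no algorithm finds a match in time $O((nW)^{c\log(1/\delta)})$ whenever all matches are $\delta$-visible.* □

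**Proof sketch:** We hide a hard $d$-clique instance in a match by copying each clique vertex $b$ times. Small restrictions usually avoid all copies, so accepting them reveals nothing. Large restrictions usually contain most of the clique, so their validity is cheap to check. The oracle thus needs to hide the match only in a window of sizes whose endpoints have ratio $O(d)$. Varying $b$ moves the window, and about $\log k/\log d$ windows fit side by side. Giving different matches different windows hides all of them at a low average miss rate. □

### 4.2 Positive Results

All upper bounds derive from the next theorem, which holds for every oracle.

**Theorem 2:** *With probability at least $1-1/n$, VoteIso halts within*

$$\big(W\,n^{O(\log(1/\delta)/\gamma^2)}\big)^{(1+\gamma)^2r}$$

*steps and returns every match $h$ that has $v_{p_j}(h)\ge\delta$ for $1\le j<m$. The constant in $O(\cdot)$ is absolute.* □

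**Proof sketch:** There are three ingredients. (1) A Shearer-type inequality bounds the number of maps with vote at least $\tau/2$, although such maps may fail almost all tests. (2) A martingale argument shows that, with probability at least $1-\tau$, a given match is either rejected at a checkpoint or keeps a vote of at least $\tau$ throughout the next phase. (3) By reverse hypercontractivity, a phase links any two families of checkpoints of measure at least $\delta/2$ with probability at least $3\tau$. A backward induction combines (2) and (3), and shows that a round finds $h$ with probability at least $(\delta/4)\tau^{m-1}$, up to estimation errors. □

**Exact enumeration.** Our main result follows.

**Theorem 3:** *For all $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, with probability at least $1-1/n$, VoteIso lists every $\delta$-visible match in time $W^{1+\varepsilon}n^{O(\log(1/\delta)/\varepsilon^2)}$. In particular, it solves SubIso exactly in output-polynomial time if the precision is inverse polynomial at each size and all matches are $\delta$-visible for a constant $\delta$.* □

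**Proof:** Take $\gamma=\varepsilon/7$ and $r=1+\gamma$, so that $(1+\gamma)^2r\le1+\varepsilon$. Apply Theorem 2 and (1). □

**Recall.** A bound on the miss rate allows some matches to be hidden altogether, so we ask for a large fraction of them.

**Theorem 4:** *Let $\mathcal M$ have miss rate at most $\eta$. With probability at least $1-1/n$, VoteIso attains*

*(1) recall at least $1-28\eta\ln k/\varepsilon$ in time $W^{1+\varepsilon}n^{O(1/\varepsilon^2)}$, for any $\varepsilon\in(0,1]$;*

*(2) recall at least $1-(m-1)\eta/(1-\delta)$ in time $(Wn^{O(\log(1/\delta))})^{8k^{1/m}}$, for any integer $m\ge1$ and any $\delta\in(0,1/2]$.* □

**Proof:** By (1) and Markov's inequality, for each $j$ at most an $\eta/(1-\delta)$ fraction of the matches have $v_{p_j}(h)<\delta$. By Theorem 2, each phase therefore costs at most this much recall.

For part (1), take $\delta=1/2$, $\gamma=\varepsilon/7$ and $r=1+\gamma$. There are at most $2\ln k/\gamma$ phases. For part (2), take $\gamma=1$ and $r=\lceil k^{1/m}\rceil\in[2,2k^{1/m}]$. There are at most $m-1$ phases. □

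The upper and lower bounds match.

**Corollary 5:** *Assume rETH and fix $\beta\in(0,1)$.*

*(1) Recall $\beta$ is attainable in time polynomial in $n$ and $W$, for all oracles of miss rate at most $\eta(k)$, if and only if $\eta(k)=O(1/\log k)$.*

*(2) Fix $\eta\in(0,1)$ such that $(1-\beta)/\eta$ is not an integer, and let $m=\lceil(1-\beta)/\eta\rceil$. Let $e(k)$ be the infimum of the $e$ for which recall $\beta$ is attainable in time $O((nW)^e)$, for $k$-vertex patterns and miss rate at most $\eta$. Then $e(k)=\Theta(k^{1/m})$.* □

**Proof:** The lower bounds are Theorem 1(1) and 1(2).

For (1), suppose that $\eta(k)\le C/\ln k$. Use Theorem 4(2) with $\delta=1/2$ and $m=1+\lfloor(1-\beta)\ln k/(2C)\rfloor$. The recall is at least $\beta$, and $k^{1/m}\le\exp(2C/(1-\beta))$ is bounded.

For (2), we have $(m-1)\eta<1-\beta$. So Theorem 4(2) gives recall $\beta$ for a small enough constant $\delta$. □

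For example, at a miss rate of 1%, recall 99.5% needs exponent $\Theta(k)$, as brute force does. Recall 98.5% needs exponent $\Theta(\sqrt k)$, and recall 97.5% needs $\Theta(k^{1/3})$.

**Remark.** Theorems 2–4 use only that solutions are $k$-tuples that can be checked. They hold for any enumeration problem of this form, with $n$ the larger of $k$ and the alphabet size. Examples are joins, constraint satisfaction and SAT.

## 5 Coping with Random Noise

An oracle that accepts a constant fraction of the invalid partial matches may have exponential width. This section shows that such errors can be filtered out when they are random.

The *$\nu$-noisy version* of $\mathcal M$ flips the answer on each partial match of size $1,\dots,k-1$ independently with probability $\nu$. The flips are made once, so repeating a query does not help. Probabilities below include the noise.

**Theorem 6:** *Fix $\nu\in(0,1/2)$, $\delta\in(0,1/2]$ and $\varepsilon\in(0,1]$, known to the algorithm. Suppose that only the $\nu$-noisy version of $\mathcal M$ is accessible.*

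*(1) With probability at least $1-2/n$, all matches that are $\delta$-visible for $\mathcal M$ can be listed in time $W^{1+\varepsilon}n^{O(\log\log n)}$, where $W$ is the width of $\mathcal M$.*

*(2) Under rETH, no algorithm finds a match in time $n^{o(\log\log n)}$, even if $\mathcal M$ is error-free and $N=1$.* □

**Proof sketch:** (1) We average the noisy answers over all ways to delete $O(\log\log n)$ vertices from a partial match. Thresholding the average removes the noise, at most halves the visibility, and multiplies the width by $n^{O(\log\log n)}$. Then Theorem 3 applies. (2) A unique match has only $2^k$ restrictions. Hence pure noise imitates the oracle with probability $2^{-O(2^k)}$, which is affordable for suitable $k=\Theta(\log\log n)$. □

## 6 Related Work

We group the related work by topic.

**Enumeration with oracles.** The validity oracle, and the question of reconciling robustness with output-polynomial time, come from [1]. Meeks [13] enumerates $k$-element witnesses with a decision oracle, at an overhead of $e^{k+o(k)}$. Her oracle may err, independently at each call, so that repetition reduces the error. Belova, Dementiev and Sagunov [3] use element-wise predictions with pairwise independent errors to speed up exponential-time algorithms.

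Our results differ in three respects. (1) Theorems 2–4 allow errors that are fixed and adversarial. (2) The time in Theorem 3 is polynomial in $k$. (3) The dependence on false negatives comes with matching lower bounds.

**Imperfect verifiers.** Building on the walk of Sinclair and Jerrum [18], Rohatgi et al. [17] sample from a prefix tree given approximate values of its nodes. Jeon, Vuong and Tao [11] let the walk reveal and erase coordinates in any order. Their guarantees assume that the value of each reachable state is correct up to a multiplicative factor. These samplers do not pay for the number of solutions, but they need numerical estimates. Our oracle returns one bit, and may reject most valid states outright.

**Techniques.** Lemma 8 adapts the chain-rule proof of Shearer's inequality [7], which underlies the AGM bound [2] and worst-case optimal joins [16]. Versions that tolerate some violated constraints appear in [8, 16]. We need a bound when all but a small fraction are violated.

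Recovering an object from a small fraction of its random restrictions is the theme of direct product decoding [9]. There the oracle supplies the restrictions and recovery is approximate. Here it only recognizes them and recovery is exact.

The reverse hypercontractive inequality, and its extension to kernels that dominate a product measure, are from [15]. Such inequalities have been used to keep a Markov chain inside given sets [14], and to prove converse bounds at small success probability [12]. Lemma 7 is the usual ETH bound for cliques [6], combined with isolation [4].

## 7 Conclusion

We have determined how many false negatives an enumeration algorithm can absorb, given an oracle of inverse-polynomial precision that answers on all subsets of the pattern. (1) If each match keeps a constant fraction of its restrictions at each size, all matches can be listed in output-polynomial time. (2) If only the average miss rate is bounded, the threshold for constant recall is $1/\log k$ under rETH.

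The results are theoretical: the exponents of $n$ are large, and we ran no experiments. The bounds concern total time, not delay. It remains open whether $W^{1+\varepsilon}$ can be replaced by $W$, and whether the same time is achievable in polynomial space.

## Appendix

### Proof of Theorem 1

We use two published results.

- *Isolation* [4]. Under rETH, there is $s>0$ such that no randomized $O(2^{sv})$-time algorithm decides 3SAT on $v$-variable formulas with at most one satisfying assignment.
- *Sparsification* [10]. For this $s$ there is $C$ such that any 3CNF on $v$ variables can be written, in time $2^{sv/2}\mathrm{poly}(v)$, as a disjunction of at most $2^{sv/2}$ 3CNFs on the same variables, each with at most $Cv$ clauses.

Let $\kappa=\min\{1/4,s/(36C)\}$, and write $|H|$ for the number of vertices of a graph $H$.

**Lemma 7:** *Under rETH, for each fixed $d\ge1/\kappa$, no algorithm finds in time $O(|H|^{3\kappa d})$ the $d$-clique of every $d$-partite graph $H$ that has exactly one.*

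**Proof:** Sparsify a formula with at most one solution. Each resulting formula also has at most one. Split its clauses into $d$ groups of at most $\lceil Cv/d\rceil$ clauses. Part $g$ of $H$ consists of the assignments to the variables of group $g$ that satisfy the group. Join consistent assignments from different parts.

Then $|H|\le d\cdot8^{\lceil Cv/d\rceil}$. The graph $H$ has exactly one $d$-clique if the formula is satisfiable, and none otherwise. Building $H$, running the assumed algorithm twice with a clock, and checking its output takes time $|H|^{3\kappa d}\mathrm{poly}(v)\le2^{sv/4}\mathrm{poly}(v)$. The total over all formulas is $2^{3sv/4}\mathrm{poly}(v)$, a contradiction. □

**The gadget.** Let $Q$ be the $k$-clique, with edges in both directions, in which vertex $u$ has label $u$. Let $H$ be as in Lemma 7, and let $db\le k$. Split $[db]$ into $d$ *blocks* of size $b$. The graph $G(H,b)$ has the following vertices, each labeled by its first coordinate:

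- $(u,z)$, for $u$ in block $g$ and $z$ in part $g$ of $H$;
- $(u,*)$, for $db<u\le k$.

Vertices with the same label are nonadjacent. A vertex $(u,*)$ is adjacent to all vertices with other labels. For $u\ne u'$ in the same block, $(u,z)$ and $(u',z')$ are adjacent iff $z=z'$. For $u,u'$ in different blocks, they are adjacent iff $zz'$ is an edge of $H$. So $G(H,b)$ contains exactly one match, and this match reveals the clique of $H$.

**The oracle.** Our graphs $G$ are disjoint unions of a fixed number of gadgets and plain copies of $Q$. Each nonempty partial match lies in one of these pieces. In a plain copy, $\mathcal M$ accepts every partial match. In a gadget, it accepts a partial match $x$ iff

- the domain of $x$ meets no block, or
- the domain misses at most $\kappa d$ blocks, and $x$ is valid.

There are no false positives, so $W=N$.

Fix $d\ge1/\kappa$, $k$ and the numbers of pieces. Then $nW=O(|H|)$, and $G$ can be built in time $O(|H|^2)$. A call to $\mathcal M$ can be answered in time $O(|H|^{\kappa d})$, by trying all values for the missed blocks. Lemma 7 thus gives the following.

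(∗) *No algorithm returns a match lying in a gadget in time $O((nW)^{\kappa d})$.*

**The miss rate.** Let $S$ be a uniform set of size $i\ge1$, and let $\lambda=ib/k$. It meets some block with probability at most $d\lambda$. It misses a given block with probability at most $(1-b/k)^i\le e^{-\lambda}\le1/\lambda$. By Markov's inequality, it misses more than $\kappa d$ blocks with probability at most $1/(\kappa\lambda)$. So the restriction to $S$ of the match in $G(H,b)$ is rejected with probability at most

$$\min\{1,\ d\lambda,\ 1/(\kappa\lambda)\}.$$

Let $\xi\in(0,1]$ and $\ell=\lceil d/(\kappa\xi^2)\rceil$, and suppose that $\ell^m\le k$. Consider the $m$ gadgets with $b=1,\ell,\dots,\ell^{m-1}$. They exist because $d\le\ell$. For fixed $i$, their values of $\lambda$ form a geometric sequence with ratio $\ell\ge2$.

- At most one value lies strictly between $\xi/d$ and $1/(\kappa\xi)$. It contributes at most 1.
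- The values $\lambda\le\xi/d$ contribute at most $2\xi$ in total.
- The values $\lambda\ge1/(\kappa\xi)$ contribute at most $2\xi$ in total.

Let $G$ consist of $a$ copies of each of these gadgets and $N-am$ plain copies. Its miss rate is then at most $(1+4\xi)a/N$.

**Part (1).** Given an algorithm with time $O((nW)^e)$, choose $d\ge\max(1,e)/\kappa$. Take $\xi=a=1$ and $N=m=\lfloor\log_\ell k\rfloor$. Since $\eta(k)\log k$ is unbounded, some $k$ has $m\,\eta(k)\ge5$. For this $k$ the miss rate is at most $\eta(k)$. All matches lie in gadgets, so finding one contradicts (∗).

**Part (2).** Choose integers $a,N$ with $(1-\beta)/m<a/N<\min\{\eta,1/m\}$, and then $\xi\in(0,1]$ with $(1+4\xi)a/N\le\eta$. Let $d=\lfloor\kappa\xi^2(k^{1/m}-1)\rfloor$. Then $\ell^m\le k$, and for large $k$ we have $d\ge1/\kappa$ and $\kappa d=\Omega(k^{1/m})$. There are $N-am<\beta N$ plain copies. So recall $\beta$ requires a match in a gadget, and (∗) applies.

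**Part (3).** Let $d=\lfloor\log_4(1/\delta)\rfloor$. Then $k\ge4d$, and $d\ge1/\kappa$ for small $\delta$. Let $G=G(H,1)$. A uniform set of size $i\le k/2$ avoids all $d$ blocks with probability $\prod_{j=0}^{d-1}\frac{k-i-j}{k-j}\ge4^{-d}$. By symmetry, a uniform set of size $i\ge k/2$ contains all of them with probability at least $4^{-d}$. So the match is $\delta$-visible, and (∗) applies. □

### Proof of Theorem 2

We first bound the number of maps that can pass a vote.

**Lemma 8:** *Let $D\subseteq[k]$ and $\theta,t,\gamma\in(0,1]$. Let $R\subseteq D$ contain each $u\in D$ independently with probability $\theta_u\ge\theta$. Put $\Lambda=\mathbb E|L(R)|$, and let $Z$ be the set of $x\in V^D$ with $\Pr[x|_R\in L(R)]\ge t$. Then*

$$|Z|\le\big(e\Lambda\,n^{5\ln(1/t)/\gamma}\big)^{(1+\gamma)/\theta}.$$

**Proof:** Assume $Z\neq\emptyset$, and let $X$ be uniform on $Z$. For $x\in V^D$ and $u\in D$, write $x_{<u}$ for the coordinates of $x$ before $u$. Define

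$$P_u(x)=\frac{k}{k+1}\Pr[X_u=x_u\mid X_{<u}=x_{<u}]+\frac1{(k+1)n}.$$

If the condition has probability zero, read the conditional probability as $1/n$. For fixed $x_{<u}$, $P_u$ is a distribution on the value $x_u$. Let $P(x)=\prod_uP_u(x)$ and $a_u(x)=-\ln P_u(x)$. Then

$$0\le a_u(x)\le3\ln n,\qquad P(x)\ge\Big(\frac k{k+1}\Big)^k\frac1{|Z|}\ge\frac1{e|Z|}\quad\text{for }x\in Z.$$

Let $Y_x=\sum_{u\in R}a_u(x)$, and let $E_x$ be the event $x|_R\in L(R)$. For fixed $R$ and $y\in V^R$, summing the coordinates from last to first gives

$$\sum_{x:\,x|_R=y}P(x)e^{Y_x}=\sum_{x:\,x|_R=y}\ \prod_{u\in D\setminus R}P_u(x)=1.$$

Sum this over $y\in L(R)$ and average over $R$ to get

$$\Lambda=\sum_xP(x)\,\mathbb E\big[1_{E_x}e^{Y_x}\big].\tag{3}$$

Set $\lambda=\gamma/(3\ln n)$ and $\omega=\theta/(1+\gamma)$. For $0\le z\le\gamma$ we have $1-e^{-z}\ge z/(1+\gamma)$. Since $\lambda a_u(x)\le\gamma$,

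$$\mathbb E\,e^{-\lambda Y_x}=\prod_u\Big(1-\theta_u\big(1-e^{-\lambda a_u(x)}\big)\Big)\le e^{-\lambda\omega\sum_ua_u(x)}=P(x)^{\lambda\omega}.$$

By Hölder's inequality,

$$\Pr[E_x]\le\big(\mathbb E[1_{E_x}e^{Y_x}]\big)^{\lambda/(1+\lambda)}\big(\mathbb E\,e^{-\lambda Y_x}\big)^{1/(1+\lambda)}.$$

Hence $\mathbb E[1_{E_x}e^{Y_x}]\ge t^{1+1/\lambda}P(x)^{-\omega}$ for $x\in Z$. Substituting in (3),

$$\Lambda\ge t^{1+1/\lambda}\sum_{x\in Z}P(x)^{1-\omega}\ge t^{1+1/\lambda}|Z|^\omega/e.$$

The claim follows because $1+1/\lambda\le5\ln n/\gamma$. □

The sets $T_1,S_1,T_2,\dots,T_m$ of a round do not depend on the lists. We regard them as drawn in advance, even if the round stops at line 1. Then $S_j\sim\mu_{q_j}$. Given $S_j$, the sets $T_j$ and $T_{j+1}$ are independent samples of it, at rates $p_j/q_j$ and $p_{j+1}/q_j$. Given $T_j$, the pair $(S_j,T_{j+1})$ is independent of the earlier sets.

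Fix a match $h$, and let $\mathcal A=\{T:h|_T\in L(T)\}$. In phase $j$, for $u\in[k]$, define

$$X_u=\Pr[T_j\in\mathcal A\mid S_j,\ T_j\setminus[u]].$$

By (2), if $u\in S_j\setminus T_j$, then $X_u$ is the vote of the restriction of $h$ after $u$ is added. Call the phase *smooth* if $X_u\ge\tau$ for all $u\in[k]$.

**Lemma 9:** *$\Pr[T_j\in\mathcal A\text{ and phase }j\text{ is not smooth}]\le\tau$.*

**Proof:** Let $F_u$ be the event that $u$ is the largest index with $X_u<\tau$. The pair $(S_j,T_j\setminus[u])$ determines $X_w$ for all $w\ge u$, and hence determines $F_u$. So

$$\Pr[T_j\in\mathcal A,\ F_u]=\mathbb E[X_u1_{F_u}]\le\tau\Pr[F_u].$$

Sum over the disjoint events $F_u$. □

The next lemma uses reverse hypercontractivity [15, Corollary 1.11]. On a product of finite probability spaces, let $U_\alpha$ be the operator that resamples each coordinate independently with probability $\alpha$. Write $\|f\|_a=(\mathbb Ef^a)^{1/a}$. Then

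$$\|U_\alpha g\|_b\ge\|g\|_a\quad\text{for positive $g$, whenever } b<a<1\text{ and }1-\alpha\le\frac{1-a}{1-b}.$$

Take $a=\alpha/2$ and $b=a/(a-1)$. The condition becomes $1-\alpha\le(1-a)^2$, which holds. The reverse Hölder inequality $\mathbb E[ff']\ge\|f\|_a\|f'\|_b$ then gives

$$\mathbb E[f\cdot U_\alpha g]\ge\|f\|_{\alpha/2}\|g\|_{\alpha/2}\ge(\mathbb Ef\cdot\mathbb Eg)^{2/\alpha}\tag{4}$$

for $f,g$ with values in $(0,1]$. By continuity, (4) holds for values in $[0,1]$.

**Lemma 10:** *If $\mu_{p_j}(\mathcal C)\ge\delta/2$ and $\mu_{p_{j+1}}(\mathcal B)\ge\delta/2$, then $\Pr[T_j\in\mathcal C,\ T_{j+1}\in\mathcal B]\ge3\tau$.*

**Proof:** Write $p,p',q$ for $p_j,p_{j+1},q_j$. If $q=1$, the two sets are independent and the claim is immediate. Otherwise $q=(1+\gamma)p'<1$. The pairs $(1_{u\in T_j},1_{u\in T_{j+1}})$ are independent over $u$, with law $J$ given by

$$J_{11}=\frac{pp'}q,\quad J_{10}=p\Big(1-\frac{p'}q\Big),\quad J_{01}=p'\Big(1-\frac pq\Big),\quad J_{00}=1-p-p'+\frac{pp'}q.$$

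Let $\alpha=\gamma/2$, and let $\Pi$ be the product of the two marginals of $J$. We have $q\le1$ and $1-p/q\ge1-p'/q\ge\alpha$. So $J\ge\alpha\Pi$ entrywise. Hence $J=\alpha\Pi+(1-\alpha)J'$ for a law $J'$ with the same marginals.

We may therefore draw a pair $(T_j,T^*)$ coordinatewise from $J'$, and obtain $T_{j+1}$ from $T^*\sim\mu_{p'}$ by resampling each coordinate with probability $\alpha$. Apply (4) with $f(T^*)=\Pr[T_j\in\mathcal C\mid T^*]$ and $g=1_{\mathcal B}$. The probability in question is at least $(\delta/2)^{4/\alpha}=3\tau$. □

We now prove the theorem in three steps.

**(1) Good rounds.** Let $h$ satisfy the hypothesis of the theorem. Define $\mathcal B_m=\{[k]\}$ and, for $j=m-1,\dots,1$,

$$\mathcal B_j=\big\{T\in\mathcal A:\ \Pr[\text{phase $j$ is smooth and }T_{j+1}\in\mathcal B_{j+1}\mid T_j=T]\ge\tau\big\}.$$

We claim that $\mu_{p_j}(\mathcal B_j)\ge\delta/2$ for all $j$. This holds for $j=m$, since $p_m=1$. Suppose that it holds for $j+1$ and fails for $j$. As $\mu_{p_j}(\mathcal A)\ge\delta$, the family $\mathcal C=\mathcal A\setminus\mathcal B_j$ has measure above $\delta/2$. Split according to whether phase $j$ is smooth. Lemma 10, Lemma 9 and the definition of $\mathcal B_j$ give

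$$3\tau\le\Pr[T_j\in\mathcal C,\ T_{j+1}\in\mathcal B_{j+1}]\le\tau+\tau,$$

a contradiction.

Since $kp_1\le r$, we have $\mathbb E\,e^{|T_1|}\le e^{2r}$. So line 1 stops a round with probability at most $\delta/4$.

Call a round *good for* $h$ if it passes line 1, all its phases are smooth, and $T_j\in\mathcal B_j$ for all $j$. By the claim and the Markov property, this has probability at least $(\delta/4)\tau^{m-1}$. There are at most $n^k$ matches. By the choice of $I$, every match satisfying the hypothesis has a good round, except with probability $1/(3n)$.

**(2) Estimates.** At most $Imkn^k$ votes are estimated, each with fresh samples. By Hoeffding's inequality, each estimate is off by more than $\tau/4$ with probability at most $2e^{-K\tau^2/8}$. So all are accurate, except with probability $1/(3n)$.

In that case line 5 keeps every extension with vote at least $\tau$, and none with vote below $\tau/2$. In a round that is good for $h$, List therefore contains the current restriction of $h$ at every stage. Hence $h$ is returned.

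**(3) Time.** For each round, phase $j$ and vertex $u$, let

$$\Lambda=\mathbb E\big[\,|L(T_j)|\ \big|\ S_j,\ T_j\setminus[u]\,\big].$$

This equals $\mathbb E|L(R)|$ for the set $R$ of (2). By (1), its mean is at most $W$. By Markov's inequality, all these values are at most $3nImkW$, except with probability $1/(3n)$.

Apply Lemma 8 with $t=\tau/2$ and $\theta=p_j/q_j\ge1/((1+\gamma)r)$. After each filtering step in line 5,

$$|\text{List}|\le\big(3e\,nImk\,W\,n^{5\ln(2/\tau)/\gamma}\big)^{(1+\gamma)^2r}.$$

Line 7 does not enlarge List, and line 2 tries at most $n^{2r+\ln(4/\delta)}$ maps.

Put $\Delta=\ln(1/\delta)/\gamma^2\ge\ln2$. Then $\ln(1/\tau)=O(\gamma\Delta)$ and $m-1\le\ln k/\ln(1+\gamma)\le2\ln k/\gamma$. So $I$, $K$, $m$ and $n^{5\ln(2/\tau)/\gamma}$ are all $n^{O(\Delta)}$. There are at most $Imk$ extension steps, and each costs $Kn^{O(1)}$ per list element, including the removal of duplicates by sorting. The total time is $(Wn^{O(\Delta)})^{(1+\gamma)^2r}$.

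The three failure probabilities sum to at most $1/n$. □

### Proof of Theorem 6

**Part (1).** Let $g=(1-2\nu)\delta/4$. Let $c$ be the least positive integer with $2^c\ge4\ln n/g^2$, so that $c=O(\log\log n)$. Define an oracle $\mathcal M'$ as follows. A partial match $x$ of size $i$, with $4c\le i<k$, is accepted iff the noisy oracle accepts at least a $\nu+g$ fraction of the restrictions of $x$ of size $i-c$. Partial matches of all other sizes are accepted. A call to $\mathcal M'$ costs $n^{O(c)}$ steps.

For such an $x$, let $a(x)$ be the fraction of these restrictions that $\mathcal M$ accepts. The observed fraction has mean $\nu+(1-2\nu)a(x)$. It is an average of

$$\binom ic\ge(i/c)^c\ge(i/c)\,4^{c-1}\ge i\,2^{c-1}$$

independent bits. By Hoeffding's inequality, it deviates from its mean by $g$ or more with probability at most $2n^{-4i}$. There are at most $n^{2i}$ maps of size $i$. So with probability at least $1-1/n$, no such deviation occurs for any $x$. In that case $\mathcal M'$ accepts $x$ if $a(x)\ge\delta/2$, and rejects $x$ if $a(x)=0$.

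*Visibility.* If $h$ is $\delta$-visible for $\mathcal M$, then $a(h|_S)$ has mean at least $\delta$ over the sets $S$ of size $i$. So it is at least $\delta/2$ for at least a $\delta/2$ fraction of them. Thus $h$ is $\delta/2$-visible for $\mathcal M'$.

*Width.* For $4c\le i<k$, each map accepted by $\mathcal M'$ extends a map of size $i-c$ accepted by $\mathcal M$. Averaged over domains, this gives at most $\binom icn^cW\le n^{2c}W$ maps. For $i<4c$ there are at most $n^{4c}$ maps per domain, and for $i=k$ there are $N$. So $\mathcal M'$ has width at most $n^{4c}W$.

Now apply Theorem 3 to $\mathcal M'$.

**Part (2).** Use the reduction of Lemma 7 with $d=\lfloor\frac12\log_2v\rfloor$. Let $k=d$, and let $G$ be $G(H,1)$ padded to $n=d\cdot8^{\lceil Cv/d\rceil}$ vertices with isolated vertices of a new label. Then $\log n=O(v/d)$ and $\log\log n=O(d)$. So an algorithm with time $n^{o(\log\log n)}$ takes at most $2^{sv/8}$ steps for large $v$.

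Run it for this many steps. Answer each new query on a partial match of size $1,\dots,k-1$ by accepting with probability $\nu$, and store the answer for repeated queries. Answer all other queries by a direct check.

Suppose that $H$ has exactly one $d$-clique. The simulated answers and the noisy version of the error-free oracle are both product distributions. They differ only on restrictions of the match, of which there are at most $2^d\le\sqrt v$. So each event is at least $(\nu/(1-\nu))^{\sqrt v}$ times as likely under the simulation as under the noisy oracle. Hence a simulated run finds the clique with probability $2^{-O(\sqrt v)}$.

Repeat $2^{O(\sqrt v)}$ times for each of the at most $2^{sv/2}$ sparse formulas, checking all outputs. This decides 3SAT with at most one solution in time $2^{5sv/8+o(v)}$, contradicting the choice of $s$. □
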